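# When a Known Anomaly Rate and Operator Feedback Beat the Square-Root Barrier in Online Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that knows the anomaly rate but sees no labels needs order $\sqrt T$ mistakes and abstentions on $T$ samples. So does a detector that faces distribution shift, learns the labels of the samples it escalates, and does not know the rate. We show that the two resources together can lower this cost to $T^{1/3}$, and we determine exactly when.

For piece-wise i.i.d. streams with correct feedback, an exactly known rate and a fixed number $H\ge2$ of segments, every class of anomaly regions has minimax expected cost $O(\log T)$, $\Theta(T^{1/3})$, $\Theta(\sqrt T)$ or $\Theta(T)$. The cube-root case is characterized by a combinatorial parameter $s$, the pinned star number, and it includes score thresholding. In that case the cost on long streams with anomaly rate $q$ is $(sH^2qT)^{1/3}$ up to universal constants, whatever the size and spacing of the changes. For finite $s$, the exponent $1/3$ survives arbitrary drift, temporal dependence and bounded label noise, provided one of finitely many candidate rules is correct.

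## 1. Introduction and Motivation

An online anomaly detector must classify each sample before the next one arrives. Sun, Sankararaman and Narayanaswamy (2024) gave this task a distribution-free formulation. Anomalies are the highest-scoring $q$ fraction of the current distribution, $q$ is known, and the detector may abstain. Their algorithm abstains about $\sqrt T$ times, and its mistake bound needs change points that are far apart relative to their size. Without labels, a total cost of order $\sqrt T$ is unavoidable.

In the systems that motivate their work, however, an operator investigates alarms, and undecided samples can be sent to the same operator. Such verdicts look too weak to help with distribution shift. A detector that has begun to miss anomalies hears nothing about them, so it must keep inspecting samples that it believes to be benign. This is the *apple tasting* problem (Helmbold et al., 2000), and it again costs $\sqrt T$.

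The two resources turn out to be complementary. Suppose that we tolerate $m$ missed anomalies per change, and that a change hides anomalies of total probability $\Delta$.

- If $\Delta>q/m$, the count of confirmed anomalies falls visibly short after about $q/\Delta^2$ rounds. Only about $q/\Delta<m$ anomalies have been missed by then.
- If $\Delta\le q/m$, the hidden anomalies lie in a fringe of probability about $q/m$ below the threshold. It suffices to inspect one fringe sample in $m$.

The total cost is about $Hm+qT/m^2$, whose minimum has order $(H^2qT)^{1/3}$. We prove that this calculation is exact, and we identify the anomaly models beyond thresholds to which it applies.

### 1.1. Desiderata of a detector with operator feedback

**(i) Few misses:** the bound per change should not depend on the size or spacing of the changes.

**(ii) Low workload:** false alarms and abstains should be as few as (i) permits.

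**(iii) No prescribed score:** the detector should learn the anomaly region itself.

**(iv) Tolerance:** performance should degrade gradually when the rate is inexact.

**(v) Robustness:** some guarantee should remain under drift, dependence and operator errors.

### 1.2. Main result and technical contributions

**1. A classification of all anomaly classes.** For piece-wise stationary streams with correct verdicts, an exact rate and fixed $H\ge2$, Theorem 5 gives the following minimax costs.

| Class of anomaly regions | Cost | Example |
|---|---|---|
| $s=0$ | $O(\log T)$ | pairwise disjoint regions |
| $1\le s<\infty$ | $\Theta(T^{1/3})$ | thresholds, exteriors of boxes |
| $s=\infty$, finite VC dimension | $\Theta(\sqrt T)$ | half-planes, exteriors of discs |
| infinite VC dimension | $\Theta(T)$ | all finite subsets of $\mathbb N$ |

**2. The optimal trade-off.** In the second row, on long streams, Theorems 1 and 4 match up to constants. With $Hm$ misses, the necessary workload is $s(q/m^2+\varepsilon/m)T$, where $\varepsilon$ is a small uncertainty in the rate. This addresses desiderata (i)–(iv).

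**3. Beyond stationarity.** Theorem 6 addresses (v) when $s<\infty$ and one of finitely many candidate rules is correct. Its algorithm comes from a minimax argument and is not computationally efficient.

## 2. Notations and Problem Formulation

Throughout, $T\ge2$, $0<q\le1/2$ and $0\le\varepsilon\le q/40$. The letters $c,C$ denote positive universal constants. All sets and events that arise are assumed measurable. For a parameter $m$ we write
$$w=q/m+\varepsilon .$$

### 2.1. Online Data Stream and Anomalies

Let $\mathcal C$ be a class of subsets of a sample space $\mathcal X$. Round $t$ has a sample $X_t$, an anomaly region $h_t\in\mathcal C$ and a label $y_t=\mathbf 1(X_t\in h_t)$.

**Definition 2.1 (Piece-wise stationary).** The samples are independent, and the rounds split into $H$ consecutive segments. On each segment the law $P$ of $X_t$ and the region $h$ are constant, and $q-\varepsilon\le P(h)\le q$.

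The streams of Sun et al. (2024) are the case $\mathcal C=\{(\theta,\infty):\theta\in\mathbb R\}$, $\varepsilon=0$ and $q=1-p$, with $H-1$ change points.

### 2.2. Online Algorithm and Performance Measures

An algorithm knows $\mathcal C,q,\varepsilon$ and $T$, and may be randomized. After seeing $X_t$ it outputs $\hat y_t\in\{0,1,*\}$. If $\hat y_t\neq0$, the sample is *inspected* and the algorithm receives the *verdict* $y_t$. Otherwise it receives nothing.

FP counts rounds with $(\hat y_t,y_t)=(1,0)$, FN counts those with $(\hat y_t,y_t)=(0,1)$, and Abstains counts those with $\hat y_t=*$. Their sum is the *cost*. We write $R(T,H,\varepsilon)$ for the minimax expected cost over piece-wise stationary streams with at most $H$ segments.

### 2.3. Complexity of the Anomaly Class

**Definition 2.2 (Pinned star number).** Let $s$ be the supremum of the $k\ge1$ for which there are points $a,b,x_1,\dots,x_k$ and sets $h_0,\dots,h_k\in\mathcal C$ such that

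- every $h_i$ contains $a$, and no $h_i$ contains $b$;
- $x_j\in h_i$ if and only if $i=j$.

If there is no such $k$, put $s=0$. We write $\kappa=s+2$.

This is a one-sided form of the star number (Hanneke and Yang, 2015) with two extra points. The point $a$ lets the familiar anomalies keep arriving while new ones appear elsewhere.

Thresholds have $s=1$. Rules that flag a sample when any of $d$ scores exceeds its own threshold have $s=d$, because each $x_i$ must be the strict maximum in some coordinate. Exteriors of boxes in $\mathbb R^d$ likewise have $s=2d$. Points on a convex arc show that half-planes and exteriors of discs have $s=\infty$. The VC dimension is always at most $s+2$.

## 3. Lower Bound: Both resources are needed, and the cube root is the limit

**Theorem 1.** Let $H\ge2$ and $m\ge1024$, and let $k$ be an integer with $1\le k\le s$. Suppose that $kw\le1/4$ and $Hm\le wT$. For every algorithm there is a piece-wise stationary stream with at most $H$ segments on which
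$$\mathbb E[\mathrm{FN}]\ge cHm\qquad\text{or}\qquad \mathbb E[\mathrm{FP}+\mathrm{Abstains}]\ge c\,kwT/m .$$

**Proposition 2.** Let $s\ge1$.

1. If $qT\ge1$, every algorithm that ignores verdicts has expected cost at least $c\sqrt{qT}$ on some i.i.d. stream with rate exactly $q$.
2. If $H\ge2$ and $\varepsilon T\ge2^{20}H$, then $R(T,H,\varepsilon)\ge c\sqrt{\varepsilon HT}$.

Part 1 is the usual two-point argument, as in Section 3 of Sun et al. (2024). The proofs are in Appendix F.

## 4. Special Case I: Scalar scores

We first take $\mathcal C=\{(\theta,\infty)\}$ and $\varepsilon=0$. Here verdicts are needed only on abstained samples, and each round takes constant time and memory.

> **Algorithm 1: Thresholding with a deficit counter**
>
> Start an *epoch* with $\mathrm{lo}=-\infty$, $\mathrm{hi}=\infty$ and $D=0$. In each round:
>
> 1. Output $0$ if $X_t\le\mathrm{lo}$, and $1$ if $X_t\ge\mathrm{hi}$. In either case set $z_t=\hat y_t$.
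> 2. Otherwise abstain and set $z_t=y_t$. Move $\mathrm{lo}$ to $X_t$ if $y_t=0$, and move $\mathrm{hi}$ to $X_t$ if $y_t=1$.
> 3. Add $q-z_t$ to $D$. If the largest and smallest values of $D$ in this epoch differ by at least $m$, start a new epoch.

**Theorem 3 (Main result for Algorithm 1).** For $m\ge1$, on every piece-wise stationary score stream with $H$ segments and $\varepsilon=0$,
$$\mathbb E[\mathrm{FP}+\mathrm{FN}]\le(H-1)(m+1),\qquad \mathbb E[\mathrm{Abstains}]\le4\ln(eT)\left(H+2qT/m^2\right).$$

**Remark 3.1.** On a stationary stream there are no mistakes. With $m=(qT)^{1/3}$, both bounds are $\tilde O(HT^{1/3})$. No detectability assumption is used.

**Proof sketch.** After a change, an outdated threshold errs in one direction only. Its expected number of mistakes therefore equals the expected displacement of $D$, which the restart rule limits. See Appendix B.

## 5. Special Case II: Piece-wise stationary stream with an unknown anomaly region

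Every restart of Algorithm 1 pays a logarithmic price to relearn the threshold. Algorithm 2 handles general classes, and it avoids this price by running short *audits* that keep what has been learned.

Let $40\le m\le T$. Put $\delta_j=2^jw$, and let $J$ be the largest integer with $\delta_J\le q/2$. Then $3\le J\le\log_2m$. For $0\le j\le J$ define
$$n_j=\lceil1/\delta_j\rceil,\qquad B_j=\left\lceil\frac{400(j+1)m}{4^jw}+\mathbf 1(j=J)\,\frac{2048\ln T}{q}\right\rceil .$$

> **Algorithm 2: Detection with audits**
>
> Let $V$ consist of the sets in $\mathcal C$ that agree with all verdicts of the current epoch. An epoch is *searching* until it receives a verdict $1$. At the start of round $t$, put $E_t=\mathcal X$ if the epoch is searching, and $E_t=\bigcup V$ otherwise.
>
> 1. If searching, abstain. Otherwise output $1$ if $X_t\in E_t$. For $X_t\notin E_t$, abstain if a running audit requests $X_t$, and output $0$ if none does.
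> 2. Update $V$ and set $r_t=\mathbf 1(X_t\in E_t,\ y_t=1)$.
> 3. Scale $j$ *fires* if $B_j$ divides $t$, and either $j\le2$ or the last $B_j$ values of $r$ sum to at most $(q-\delta_j/2)B_j$.
> 4. If $V=\emptyset$ or scale $J$ fires, start a new epoch.
> 5. For each $j<J$ that fires, launch an audit of scale $j$.
>
> **Audit of scale $j$, launched after round $u$.** Freeze $E=E_{u+1}$, and let $a$ be the latest sample with $r=1$. In a round $t\in(u+n_j,\,u+2n_j]$, request $X_t$ if $X_t\notin E$ and some $g\in\mathcal C$ contains $a$ and $X_t$ but none of the samples $X_{u+1},\dots,X_{t-1}$ that lie outside $E$. An audit with $E=\mathcal X$ requests nothing and needs no $a$.

**Theorem 4 (Main result for Algorithm 2).** Let $s<\infty$ and $40\le m\le T$. On every piece-wise stationary stream with $H$ segments,

- $\mathbb E[\mathrm{FN}]\le C(H-1)(m+\ln T)$,
- $\mathbb E[\mathrm{FP}]\le C\kappa H\ln T$,
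- $\mathbb E[\mathrm{Abstains}]\le C\left(\kappa wT/m+\kappa H\ln^2T+H/q\right)$.

**Remark 4.1.** The algorithm uses neither $H$ nor $s$. It accesses $\mathcal C$ only by asking whether a finite labeled sample is consistent with some set.

**Proof sketch.** An audit of scale $j$ costs about $\kappa$ inspections, and it exposes a missed mass near $\delta_j$ with constant probability. The scales are calibrated so that both the misses and the needless audits form convergent series in $j$. See Appendix C.

**Theorem 5 (Main result).**

**(a)** Let $1\le s<\infty$, $H\ge2$ and $s\varepsilon\le1/8$. Put $m_*=(sqT/H)^{1/3}+(s\varepsilon T/H)^{1/2}$. If $m_*\ge C(s\ln^2T+1/q)$, then, up to universal constants,
$$R(T,H,\varepsilon)\asymp(sH^2qT)^{1/3}+\sqrt{s\varepsilon HT}.$$

**(b)** Fix $\mathcal C$, $q$ and $H\ge2$, and let $T\to\infty$. Then $R(T,H,0)$ is

- $O(\log T)$ if $s=0$;
- $\Theta(T^{1/3})$ if $1\le s<\infty$;
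- $\Theta(\sqrt T)$ if $s=\infty$ and $\mathcal C$ has finite VC dimension;
- $\Theta(T)$ if $\mathcal C$ has infinite VC dimension.

**How well the rate must be known.** In part (a), the cube-root term dominates exactly when $\varepsilon/q$ is at most of order $(H/(sqT))^{1/3}$. When anomalies are defined by a quantile, $\varepsilon=0$ holds by definition.

## 6. The General Case: Drift, dependence and noisy verdicts

We now drop independence and stationarity. In exchange, we assume a finite list of $N\ge2$ candidate rules.

**Assumption 6.1.** Before round $t$, each rule $i$ announces a set $h_{i,t}\in\mathcal C$. There is an unknown $i^*$ with $h_t=h_{i^*,t}$ for all $t$. Given the past and the announcements, $y_t=1$ has probability in $[q-\varepsilon,q]$. Given also $X_t$, the verdict equals $y_t$ with probability at least $(1+\gamma)/2$, for a known $\gamma\in(0,1]$. The verdict is drawn before the decision and is shown only on inspection.

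The announcements and the law of $X_t$ may otherwise depend on the past in any way, including on past decisions. Mistakes are still measured against $y_t$.

**Theorem 6.** Let $s<\infty$, $m\ge40$ and $L=\gamma^{-2}\ln N$. There is an algorithm such that, on every stream satisfying Assumption 6.1,
$$\mathbb E[\mathrm{FP}]\le CL,\qquad \mathbb E[\mathrm{FN}]\le CmL,\qquad \mathbb E[\mathrm{Abstains}]\le C\left(\kappa wT/m+\kappa L+L/q\right).$$
For $\varepsilon=0$, a suitable $m$ gives expected cost $O\big((\kappa qTL^2)^{1/3}+(\kappa+1/q)L\big)$.

**Remark 6.1.** The rules can be seasonal thresholds, autoregressive thresholds or models fitted offline. If $\mathcal C$ is finite and the region changes fewer than $H$ times, at times and to sets fixed in advance, one may take $N=(T|\mathcal C|)^H$. The distribution may still change in every round.

**Remark 6.2.** For $H=2$, the proof of Theorem 1 uses at most $kT+1$ sequences of regions. So for lists of polynomial size and $s\ge1$, the exponent $1/3$ cannot be lowered, and it requires $s<\infty$.

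## 7. Related Work

**Thresholding without labels.** Our starting point is Sun et al. (2024). Liang et al. (2026) determine, up to logarithms, the minimax cumulative coverage error of online conformal prediction under change points and drift. For a threshold rule, that error is the expected number of mistakes. Gafni et al. (2026) study tracking across many change points without detectability assumptions.

**Limited feedback.** Raginsky et al. (2012) and Vishwakarma et al. (2024) tune detection thresholds from human feedback. For realizable apple tasting, Raman et al. (2024) show that the only rates are $\Theta(1)$, $\Theta(\sqrt T)$ and $\Theta(T)$. This is the closest precedent for Theorem 5(b), in a model with a fixed target and no known rate. Centered star numbers were introduced by Hanneke (2024) and applied to self-directed apple tasting by Devale et al. (2026). In bandits, Bubeck et al. (2013) study what is gained by knowing the optimal mean.

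**Borrowed techniques.** The deficit counter is a form of Page's (1954) CUSUM. Flagging the union of all consistent sets is classical learning with one-sided error (Natarajan, 1987). Checks at many scales appear in Auer et al. (2019). Hiding a change in a neglected window follows Garivier and Moulines (2011). Lemma 1 adapts standard star-number arguments. Theorem 6 combines minimax duality with an information budget, following Russo and Van Roy (2016) and Bubeck et al. (2015).

## 8. Discussion

A known rate tells a detector how many anomalies it is missing, and verdicts tell it where they are. Under distribution shift, the two together beat $\sqrt T$ exactly for classes with finite pinned star number.

The results have limits. They need an operator, so they do not improve on $\sqrt T$ in the label-free problem. They hold in expectation, and they assume that the true region lies in the class. Minimizing the total cost uses $H$ to choose $m$. We do not know an efficient algorithm for Theorem 6, and we report no experiments.

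## References

Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

Bubeck, S., Perchet, V., and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.

Devale, T., Phillips, R., and Ramaswami, A. (2026). Self-directed apple tasting. arXiv:2611.06677.

Gafni, T., Iyengar, G., and Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.

Garivier, A. and Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.

Hanneke, S. (2024). The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*, 16.

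Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115.

Helmbold, D., Littlestone, N., and Long, P. (2000). Apple tasting. *Information and Computation*, 161.

Liang, J., Ren, Z., and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

Natarajan, B. K. (1987). On learning Boolean functions. *STOC*.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41.

Raginsky, M., Willett, R., Horn, C., Silva, J., and Marcia, R. (2012). Sequential anomaly detection in the presence of noise and limited feedback. *IEEE Transactions on Information Theory*, 58.

Raman, V., Subedi, U., Raman, A., and Tewari, A. (2024). Apple tasting: Combinatorial dimensions and minimax rates. *COLT*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.

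Sun, S., Sankararaman, A., and Narayanaswamy, B. (2024). Online adaptive anomaly thresholding with confidence sequences. *ICML*.

Vishwakarma, H., Lin, H., and Vinayak, R. K. (2024). Taming false positives in out-of-distribution detection with human feedback. *AISTATS*.

# Supplementary Materials

## A. A lemma on pinned families

**Lemma 1.** Let the sets of $\mathcal G\subseteq\mathcal C$ have a common point. Let $A\subseteq\mathcal X$, and let $Z_1,\dots,Z_i$ be i.i.d. with law $P$.

(a) With probability at most $\kappa/i$, $Z_i\in A$ and some $g\in\mathcal G$ contains $Z_i$ but none of the points $Z_1,\dots,Z_{i-1}$ that lie in $A$.

(b) If $P(g\cap A)\le\beta$ for all $g\in\mathcal G$, where $\beta>0$, then $P(A\cap\bigcup\mathcal G)\le4\kappa\beta$.

*Proof.* (a) Consider the list of samples that lie in $A$. Call an entry *isolated* if some $g\in\mathcal G$ contains it and no other entry. Suppose that $x_1,\dots,x_k$ are isolated by $g_1,\dots,g_k$, with $k\ge3$. Take the common point as $a$, and put $b=x_k$ and $h_0=g_{k-1}$. The points $x_1,\dots,x_{k-2}$ then show that $s\ge k-2$. So at most $\kappa$ entries are isolated, and exchangeability gives the claim.

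(b) Take $i=\lfloor1/(2\beta)\rfloor+1$. Given $Z_i\in A\cap g$, the earlier samples all avoid $A\cap g$ with probability at least $1-(i-1)\beta\ge1/2$. By (a), $P(A\cap\bigcup\mathcal G)\le2\kappa/i\le4\kappa\beta$. ∎

## B. Proof of Theorem 3, scalar scores

A *piece* is a nonempty intersection of an epoch with a segment. Fix a piece, condition on the history before it, and let $\theta$ be its threshold.

**Mistakes.** If $\mathrm{lo}\le\theta<\mathrm{hi}$ at the start of the piece, this stays true and no mistake occurs. This covers every piece that begins an epoch, so at most $H-1$ pieces remain.

If $\theta<\mathrm{lo}$, all mistakes in the piece are false negatives. If $\theta\ge\mathrm{hi}$, all are false positives. Now
$$q-z_t=(q-y_t)+(y_t-z_t),$$
and $q-y_t$ is a martingale difference. By optional stopping, the expected number of mistakes equals the absolute value of the expected change of $D$ over the piece. This is at most $m+1$.

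**Number of pieces.** At most $H-1$ epochs meet more than one segment. While an epoch remains in its first segment, $D$ is a martingale whose increments have variance at most $q$. A restart during this time needs $\max|D|\ge m/2$. By Doob's inequality, its probability is at most $4q/m^2$ times the expected length of this part of the epoch.

Summing over epochs gives at most $4qT/m^2$ such restarts in expectation. The expected number of pieces is therefore at most $2H+4qT/m^2$.

**Abstains.** Let $I$ be the interval $(\mathrm{lo},\mathrm{hi})$ at the start of a piece. To be abstained on, the $i$th sample of the piece must be the strict minimum so far in $I\cap(\theta,\infty)$, or the strict maximum so far in $I\cap(-\infty,\theta]$. By exchangeability this has probability at most $2/i$. Each piece thus has at most $2\ln(eT)$ expected abstains. ∎

## C. Proof of Theorem 4

Let $P_t$ be the law of $X_t$, and put $\Delta_t=P_t(h_t\setminus E_t)$. Given the past, round $t$ is a false negative with probability at most $\Delta_t$, and $r_t=1$ with probability $P_t(h_t)-\Delta_t$.

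A *$j$-block* is a run of $B_j$ rounds that ends at a multiple of $B_j$. Since $mw\ge q$ and $\delta_j\le q/2$,
$$B_j\delta_j^2\ge400(j+1)q,\qquad B_j\ge2n_j,\qquad B_j\ge1/q. \tag{1}$$

### C.1. One segment

Fix a segment with law $P$ and region $h$. An epoch that begins inside this segment keeps $h\in V$ throughout the segment, so it has $\Delta_t=0$ there.

Call a round of the segment *stale* if its epoch began before the segment. The stale rounds form an initial interval, and whether a round is stale is determined before that round. On this interval $E_t$ shrinks, so $\Delta_t$ is nondecreasing.

Put $U_0=[0,\delta_1]$, $U_j=(\delta_j,\delta_{j+1}]$ for $1\le j<J$, and $U_J=(\delta_J,q]$.

**Lemma 2.** The expected sum of $\Delta_t$ over stale rounds with $\Delta_t\in U_0$ is $O(m)$. For $1\le j\le J$, the expected number of stale rounds with $\Delta_t\in U_j$ is $O(B_j)$.

*Proof.* **Step 1: finding a common point.** Call a round *pinned* if an earlier round of the segment had $r=1$. When $\Delta_t\le\delta_J$, we have $r_t=1$ with conditional probability at least $q/2-\varepsilon\ge q/3$. So at most $3/q$ such rounds are unpinned in expectation. By (1), they respect both claimed bounds.

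For $j<J$, let $I_j$ be the interval of pinned stale rounds with $\Delta_t\in U_j$. Let $I_J$ be the interval of all stale rounds with $\Delta_t\in U_J$.

**Step 2: audits.** Call an audit of scale $j$, launched after round $u$, *eligible* if $u+1\in I_j$ and round $u+B_j$ is in the segment. Eligibility is determined at launch, and it implies $a\in h$. Write $\Delta=\Delta_{u+1}=P(h\setminus E)$.

Say that the audit *succeeds* if its first sample from $h\setminus E$ arrives in a round of $(u+n_j,u+2n_j]$. That sample is requested, with $g=h$ as the witness. If the epoch is still running, the verdict empties $V$, because the sample lies outside $E\supseteq E_t$. In either case, no round after $u+2n_j$ is stale.

Since $\Delta\le2\delta_j\le1/4$, we have $\Delta n_j\le3$. The conditional probability of success is therefore
$$(1-\Delta)^{n_j}\big(1-(1-\Delta)^{n_j}\big)\ge e^{-6}\big(1-e^{-\Delta/\delta_j}\big)\ge c_0\Delta/\delta_j,\qquad c_0=e^{-6}/3 .$$
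Audits of one scale do not overlap, so at most one eligible audit of scale $j$ succeeds. Hence
$$\mathbb E\sum_{\text{eligible audits of scale }j}\Delta\ \le\ \delta_j/c_0. \tag{2}$$

**Step 3: scale $0$.** Cut $I_0$ along the $0$-blocks. Every part except the last two is followed by an eligible audit, and that audit's $\Delta$ is at least every $\Delta_t$ in the part. By (2),
$$\mathbb E\sum_{t\in I_0}\Delta_t\le B_0(\delta_0/c_0+2\delta_1)=O(m).$$

**Step 4: the other scales.** Let $K$ count the $j$-blocks whose first round is in $I_j$. Then $|I_j|\le(K+1)B_j$.

For such a block with first round $t_0$, count its samples in $h\cap E_{t_0}$. Call the block *bad* if it lies in the segment and this count exceeds $(q-\delta_j/2)B_j$. For a block in the segment, the count is conditionally binomial with parameter below $q-\delta_j$. By Chebyshev's inequality and (1), the block is bad with conditional probability at most $4q/(B_j\delta_j^2)\le1/2$.

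If the block lies inside $I_j$, the count is at least the sum of its $r_t$. So scale $j$ fires at its end unless the block is bad.

For $j<J$, each of the $K$ blocks except the last two is therefore bad or launches an eligible audit. Such an audit has $\Delta>\delta_j$, so (2) gives $\mathbb EK\le2+\mathbb EK/2+1/c_0$.

For $j=J$, firing ends the stale interval. Every block except the last is then bad, and $\mathbb EK\le1+\mathbb EK/2$.

In both cases $\mathbb EK=O(1)$. ∎

### C.2. False negatives

The first segment has no stale rounds. Since $q<4\delta_J$, Lemma 2 bounds the expected false negatives of any other segment by
$$O\Big(m+\sum_{j=1}^{J}\delta_jB_j\Big)=O\Big(m\sum_{j\ge0}(j+1)2^{-j}+\ln T\Big)=O(m+\ln T).$$

### C.3. Number of audits and epochs

Let $j\ge3$. Call a $j$-block *loud* if it contains a round with $\Delta_t>\delta_{j-2}$. In each segment such rounds form an interval. By Lemma 2, its expected length is $O(\sum_{i\ge j-2}B_i)=O(B_j+B_J)$.

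The expected number of loud $j$-blocks is thus $O(H(1+B_J/B_j))$. This is $O(H)$ for $j=J$, and by (1) it is $O(H\ln T)$ for every $j\ge3$.

In a block that is not loud, each $r_t$ has conditional mean at least $q-\varepsilon-\delta_j/4\ge q-3\delta_j/8$. The Chernoff bound for adapted indicators gives
$$\mathbb P(\text{the block is not loud and scale }j\text{ fires})\le\exp\!\big(-B_j\delta_j^2/(128q)\big).$$
By (1) this is at most $8^{-j}$. For $j=J$ it is also at most $1/T$.

Scale $J$ therefore fires $O(H)$ times in expectation. The event $V=\emptyset$ occurs only in epochs that meet two or more segments, so it occurs at most $H-1$ times. Hence the expected number of epochs is $O(H)$.

Including the scales $j\le2$, the expected number of audits is
$$O\Big(\sum_j8^{-j}T/B_j+HJ\ln T\Big)=O(wT/m+H\ln^2T).$$

### C.4. Abstains

Condition on the history at the launch of an audit. Apply Lemma 1(a) with $\mathcal G=\{g\in\mathcal C:a\in g\}$ and $A=\mathcal X\setminus E$. In the segment where it starts, the audit makes at most $\sum_{i=n_j+1}^{2n_j}\kappa/i\le\kappa$ requests in expectation.

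In each later segment, apply the lemma to the samples of that segment alone. This gives at most $\kappa\ln(eT)$ further requests. At most $J$ audits are running at any change point. The expected total number of requests is therefore $O(\kappa wT/m+\kappa H\ln^2T)$.

A searching round ends the search with conditional probability at least $q/2$. Searches thus add $O(H/q)$ expected abstains.

### C.5. False positives

Cut the non-searching rounds into maximal runs that lie in one epoch and one segment. There are $O(H)$ runs in expectation. At the start of a run, all sets in $V$ share the epoch's first anomaly.

Suppose that the $i$th sample of a run is a false positive. It lies outside $h$, and it lies in some $g$ that is still in $V$. This $g$ contains no earlier benign sample of the run, since that sample would have been inspected and would have removed $g$.

By Lemma 1(a) with $A=\mathcal X\setminus h$, this has conditional probability at most $\kappa/i$. Each run thus has at most $\kappa\ln(eT)$ expected false positives. ∎

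## D. Proof of Theorem 5

**Part (a).** Take $m=m_*$, and let $m_1,m_2$ be its two summands. Then
$$swT/m=H\big(m_1^3/m^2+m_2^2/m\big)\in[Hm/8,\ Hm].$$
For $C$ large enough, $m\ge\max(1024,8s)$. It follows that $sw\le1/4$ and $Hm\le8swT/m\le wT$. In particular $m\le T$.

Theorem 1 with $k=s$ now gives $R\ge cHm$. Theorem 4 gives $R=O(Hm)$, since $\kappa\le3s$ and the additive terms are $O(Hm)$ by assumption.

**Part (b), $1\le s<\infty$.** This follows from (a).

**Part (b), $s=0$.** Any two distinct sets of $\mathcal C$ are disjoint or together cover $\mathcal X$. Otherwise they would witness $s\ge1$.

Each epoch abstains until it has seen both labels, which takes $O(1/q)$ rounds in expectation. It then picks $g\in\mathcal C$ consistent with its verdicts, restarting if there is none, and alarms exactly on $g$. It restarts after a false positive, or after $n=\lceil\ln T/q\rceil$ consecutive outputs of $0$.

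An epoch inside one segment has $g=h$, and it can end only through $n$ consecutive benign samples. The expected number of such endings is at most $T(1-q)^n\le1$. So there are $O(H)$ epochs in expectation.

Only an epoch inherited from an earlier segment can have $g\ne h$. If $g\cap h=\emptyset$, this situation lasts at most $n$ rounds and causes at most $qn$ expected misses. If $g\cup h=\mathcal X$, it ends at the first benign sample. The total expected cost is $O(H(\ln T+1/q))$.

**Part (b), $s=\infty$ and VC dimension $d<\infty$.** For the lower bound, apply Theorem 1 with $m=\sqrt{qT/H}$ and $k=\lfloor m/(4q)\rfloor$. It gives $R\ge c\sqrt{qHT}$ for large $T$.

For the upper bound we use the one-inclusion rule (Haussler et al., 1994). From $n$ i.i.d. samples labeled by $h\in\mathcal C$, it produces a set $\hat h$ with $\mathbb E\,P(\hat h\triangle h)\le2d/n$.

Each epoch abstains for $n=\lceil\sqrt{dT}\rceil$ rounds and then alarms exactly on $\hat h$. If the training verdicts are inconsistent with $\mathcal C$, take $\hat h=\emptyset$. After training, the epoch accumulates the observable increments
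$$q+\mathbf 1(\text{false alarm})-\mathbf 1(\text{true alarm})=(q-y_t)+\mathbf 1(\text{mistake}).$$
It restarts when the range of their partial sums reaches $m=16\sqrt{dT}$. By optional stopping, each piece has at most $m+2$ expected mistakes.

An epoch can end within its first segment only if it makes $m/2$ mistakes there, or if a partial sum of $q-y_t$ reaches $m/4$ in absolute value. By the inequalities of Markov and Kolmogorov, this has probability at most $1/4+1/64$. So there are $O(H)$ epochs in expectation, and the expected cost is $O(H\sqrt{dT})$.

**Part (b), infinite VC dimension.** Shatter $2M$ points, and let $h$ contain a uniformly random half of them. Spread mass $q$ uniformly over that half, and mass $1-q$ uniformly over the other half.

As $M\to\infty$, the probability of a repeated sample vanishes. Given the labels and the absence of repeats, the samples form a uniformly random sequence of distinct points. So, up to vanishing total variation, the labels are i.i.d. Bernoulli$(q)$ and independent of the samples. Each round then costs at least $q$ in expectation, and $qT\le R\le T$. ∎

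## E. Proof of Theorem 6, general case

**Reduction to a finite game.** Let the algorithm look only at the pattern $(\mathbf 1(X_t\in h_{i,t}))_{i\le N}$, at the set of patterns that are possible in round $t$, and at its verdicts. We identify each pattern with one point that has it.

Given $i^*$ and the set of possible patterns, the admissible joint laws of pattern and verdict form a polytope. The stream may therefore be regarded as choosing a vertex at random, and the interaction is a finite game. Put
$$b_1=2L,\qquad b_2=6mL,\qquad b_3=64\kappa wT/m+384\kappa L+120L/q,$$
and let the payoff be $\mathrm{FP}/b_1+\mathrm{FN}/b_2+\mathrm{Abstains}/b_3$.

We will answer each known mixed strategy of the stream with expected counts at most $b_1,b_2,b_3$. By von Neumann's minimax theorem, a single algorithm then has expected payoff at most $3$ on every stream. Its three expected counts are at most $3b_1,3b_2,3b_3$.

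**The response.** Fix a round and condition on everything observed so far, including the possible patterns. Let $\pi$ be the posterior of $i^*$, and ignore indices with $\pi_i=0$. Write $h_i=h_{i,t}$.

Given $i^*=i$, let $P_i$ be the law of $X_t$, and let $\rho_i(x)$ be the probability of verdict $1$ when $X_t=x$. These satisfy the constraints of Assumption 6.1 by convexity. Let $\bar P$ and $\bar\rho$ be the same quantities without conditioning on $i^*$. Define
$$E=\{x:\bar\rho(x)\ge1/2\},\qquad f_i=P_i(E\setminus h_i),\qquad \Delta_i=P_i(h_i\setminus E),$$
$$\lambda_i=\mathrm{KL}(P_i\|\bar P),\qquad d_i=\lambda_i+f_i,\qquad \bar\Delta=\sum_i\pi_i\Delta_i,\qquad v=w+\bar\Delta,$$
$$G=\{i:md_i\le v\},\qquad F=\bigcup_{i\in G}h_i\setminus E .$$
The response alarms on $E$, abstains with probability $1/m$ on $F$, and otherwise outputs $0$.

**What the rate implies.** The KL divergence dominates the squared Hellinger distance. So for every set $A$,
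$$\Big|\sqrt{P_i(A)}-\sqrt{\bar P(A)}\Big|\le\sqrt{\lambda_i}. \tag{3}$$
We have $\Delta_i=P_i(h_i)-P_i(E)+f_i$. Averaging over $i$ gives $\bar\Delta\ge q-\varepsilon-\bar P(E)$. Hence
$$\Delta_i\le\bar\Delta+\varepsilon+\bar P(E)-P_i(E)+f_i .$$
By (3), $\bar P(E)-P_i(E)\le P_i(E)/m+(m+1)\lambda_i$. Also $P_i(E)\le q+f_i$. It follows that $\Delta_i\le v+2md_i$, and so
$$\Delta_i\le3v\quad(i\in G),\qquad \Delta_i\le3md_i\quad(i\notin G). \tag{4}$$

**The set $F$ is small.** We claim that
$$\bar P(F)\le64\kappa v+20\bar\Delta/q. \tag{5}$$
If $v\ge q/10$, then $\bar\Delta\ge q/20$ because $w\le q/20$, and (5) is trivial.

Suppose instead that $v<q/10$, and let $i\in G$. Then $d_i\le v$ and $P_i(h_i\cap E)\ge q-4v$. By (3) and (4),
$$\bar P(h_i\setminus E)\le8v,\qquad \bar P(E\setminus h_i)\le2v,\qquad \bar P(h_i\cap E)\ge q/2-3v>2v .$$
A point $a$ drawn from $\bar P(\cdot\mid E)$ therefore lies in $h_i$ with probability at least $1/2$.

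So each point of $F$ lies in $F_a=\bigcup\{h_i\setminus E:i\in G,\ a\in h_i\}$ with probability at least $1/2$. Lemma 1(b) gives $\bar P(F_a)\le32\kappa v$ for every $a$. This proves (5).

**Information.** Let $\mathcal I$ be the conditional mutual information between $i^*$ and this round's observations. On $h_i\triangle E$ we have $|\rho_i-\bar\rho|\ge\gamma/2$. The chain rule and Pinsker's inequality give
$$\mathcal I\ \ge\ \sum_i\pi_i\Big[\lambda_i+\frac{\gamma^2}{2}\Big(f_i+\frac{\Delta_i}{m}\mathbf 1(i\in G)\Big)\Big]\ \ge\ \frac{\gamma^2}{2}\sum_i\pi_i\Big[d_i+\frac{\Delta_i}{m}\mathbf 1(i\in G)\Big].$$
Consequently:

- a false positive has probability $\sum_i\pi_if_i\le2\mathcal I/\gamma^2$;
- by (4), a false negative has probability at most $\bar\Delta\le6m\mathcal I/\gamma^2$;
- by (5), an abstain has probability at most $64\kappa w/m+(384\kappa+120/q)\,\mathcal I/\gamma^2$.

The expected sum of $\mathcal I$ over all rounds is at most the entropy of $i^*$, which is at most $\ln N$. The expected counts are thus at most $b_1,b_2,b_3$.

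For the last claim of the theorem, take $m=40+(\kappa qT/L)^{1/3}$. ∎

## F. Proof of the Lower Bounds

Take $a,b,x_1,\dots,x_k$ and $h_0,\dots,h_k$ from Definition 2.2. Let $P$ put mass $q-\varepsilon$ on $a$, mass $w$ on each $x_i$, and the rest on $b$. The mass on $b$ is at least $1/4$. Let $P'$ be obtained from $P$ by moving mass $q/m$ from $a$ to $b$.

Then $P(h_0)=q-\varepsilon$ and $P'(h_i)=q$ for $i\ge1$, so all these pairs are admissible. Moreover,
$$\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le(q/m)^2(2/q+4)\le4q/m^2. \tag{6}$$
For thresholds, the atoms can be spread over disjoint intervals to make the laws continuous.

**Proof of Theorem 1.** Put $n=\lfloor m/(32w)\rfloor$, $\ell=\lfloor H/2\rfloor$ and $K=\lfloor T/(\ell n)\rfloor$. The hypotheses give $K\ge1$, $nw\ge m/64$ and $\ell K\ge wT/m$. Since $n\le m^2/(32q)$, (6) and Pinsker's inequality show that $P^n$ and $P'^n$ are within $1/4$ in total variation.

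Split time into $\ell$ phases, each made of $K$ windows of length $n$. Any leftover rounds continue the last segment. Choose the phases independently, as follows.

- With probability $1/2$, the phase uses $(P,h_0)$ throughout.
- Otherwise, pick a window $u$ and an index $i\in\{1,\dots,k\}$ uniformly. The phase uses $(P,h_0)$ before window $u$, and $(P',h_i)$ from the start of that window on.

Every resulting stream has at most $H$ segments.

Fix a phase and condition on the history before it. Let $p_{u,i}$ be the probability, under the first option, that the algorithm inspects $x_i$ during window $u$. Each such inspection is a false positive or an abstain. If $\sum_{u,i}p_{u,i}\ge kK/8$, the phase has at least $kK/16$ of these in expectation.

Otherwise the average of $p_{u,i}$ is below $1/8$. Under the choice $(u,i)$, all verdicts agree with $h_0$ until $x_i$ is inspected after the change. The probability that $x_i$ is inspected in window $u$ is therefore at most $p_{u,i}+1/4$.

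By Chebyshev's inequality, $x_i$ appears at least $nw/2\ge m/128$ times in that window, except with probability $4/(nw)\le1/4$. The expected number of false negatives in the phase is then at least
$$\tfrac12\big(1-\tfrac18-\tfrac14-\tfrac14\big)\tfrac{m}{128}\ge\tfrac{m}{700}.$$

Summing over the phases gives
$$\frac{\mathbb E[\mathrm{FN}]}{\ell m}+\frac{\mathbb E[\mathrm{FP}+\mathrm{Abstains}]}{k\ell K}\ge\frac1{700}$$
on average over the random stream, and hence for some fixed stream. Since $\ell\ge H/3$ and $\ell K\ge wT/m$, the theorem follows. ∎

**Proof of Proposition 2.** For part 1, use the laws above with $k=1$, $\varepsilon=0$ and $m=\sqrt{32qT}$. By (6), $P^T$ and $P'^T$ are within $1/4$ in total variation.

Under both laws, $X_t=x_1$ has probability $w$. On that sample, any nonzero output costs $1$ under $(P,h_0)$, and the output $0$ costs $1$ under $(P',h_1)$. The two expected costs therefore sum to at least $\frac34wT=\frac34\sqrt{qT/32}$.

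For part 2, apply Theorem 1 with $k=1$ and $m=\sqrt{\varepsilon T/H}$. ∎
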